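# Spurious Factors and the Critical Penalty in the Generalized Matrix Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong and Zhang (2024) select the numbers of factors in the generalized matrix factor model by an information criterion. They state that, under moment conditions on the dependence, any vanishing penalty of larger order than $1/(d_1d_2)$ is consistent, where $d_1\le d_2\le d_3$ are the three dimensions of the data. We give a counterexample and find the correct order under a fourth-moment condition of weak dependence:
$$\gamma=\min\Big\{\frac1{d_2}+\frac1{\sqrt{d_1d_3}},\ \frac1{d_1d_2}+\frac1{\sqrt{d_3}}\Big\}.$$
For strong factors, vanishing penalties of larger order than $\gamma$ are consistent. If $d_3=o(d_1^2d_2^2)$, each penalty of smaller order fails on some data that have the model's exact marginal laws and in which any four entries are independent. In the logit model, $\gamma$ is also the minimax boundary for factor strength, for every shape of the array. Finally, for equal dimensions $p$, strong factors, and $m$-wise independent entries with bounded $m$th score moments, where $m$ is a fixed multiple of four, the critical penalty lies between $p^{-3/2+1/(5m)}$ and $p^{-3/2+4/m}$. Thus no fixed order of independence restores the stated order $p^{-2}$.

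## 1 Introduction

A sequence of $p_1\times p_2$ matrices observed over $T$ periods, such as firms by indicators or exporters by importers, is often summarized by a few row and column factors. How many should be kept? One line of work compares adjacent eigenvalues (Wang et al., 2019; Yu et al., 2022). Another, going back to Bai and Ng (2002), penalizes the fit; see Han et al. (2022) for tensor time series and Chen and Li (2022) for independent non-Gaussian entries. The second approach suits mixed-type data. Its validity depends on how much a superfluous factor can improve the fit.

Kong and Zhang (2024), henceforth KZ, introduced the generalized matrix factor model (GMFM)
$$x_{ijt}\sim\phi_{ijt}(\cdot\mid\pi_{ijt}),\qquad \pi_{ijt}=r_i'F_tc_j. \tag{1}$$
Here $F_t$ is $k_1\times k_2$, and the known densities $\phi_{ijt}$ may describe continuous, count or binary variables. They allow dependence along all three axes and control it through moments of the scores. Let $d_1\le d_2\le d_3$ be $p_1,p_2,T$ in increasing order, and put $L=\sqrt{d_1d_2}$. Their Theorem 3 states that a penalty $g$ per factor selects $(k_1,k_2)$ consistently if $g\to0$ and $gL^2\to\infty$.

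However, the order $L^{-2}$ reflects the operator norm of a three-way array with independent entries. For a $p\times p\times p$ array this norm is about $\sqrt p$, while every matrix unfolding has norm about $p$. The question is how much of this advantage follows from moment conditions.

Our first contribution is the exact answer for fourth moments. The critical penalty is the quantity $\gamma$ in the abstract, which is of order $1/p$ for equal dimensions. When $d_3=o(L^4)$, the lower bound applies to every strong-factor parameter and every mixture of variable types satisfying our regularity conditions. In the remaining shapes the condition of KZ is sufficient. We also give a counterexample to their Theorem 3, including its recommended penalty, under its hypotheses as printed.

Our second contribution is a bound for all methods. In the weakly dependent logit model, the criterion with a suitable penalty counts factors whose strength is of larger order than $\gamma$. No estimator does so uniformly when the strength may be of smaller order.

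Our third contribution concerns higher moments. For equal dimensions and $m$-wise independent entries with $m$ bounded moments, the critical penalty is $p^{-3/2+\Theta(1/m)}$. The lower bound hides a factor in Gaussian noise and then deforms the array until every rotation-invariant polynomial of degree at most $m$ returns exactly to its original value.

Several earlier works are close. For vector factor models, the need to control the largest noise eigenvalue appears in the errata to Bai and Ng (2002) and in Amengual and Watson (2007). Alon and Nussboim (2008) study eigenvalues of graphs with $m$-wise independent edges. Auddy and Yuan (2021) study tensor norms for independent heavy-tailed entries.

The scale $p^{-3/2}$ is the low-degree threshold of tensor principal component analysis (Hopkins et al., 2015; Kunisky et al., 2019). A low-degree calculation combined with the theorem of O'Donnell and Zhao (2018) hides a factor below that scale. Our constructions exceed it by a power of $p$.

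Section 2 gives the criterion and assumptions, Section 3 the results, and Section 4 concludes. The proofs are in the Supplementary Material.

## 2 Methodology and Set Up

### 2.1 Methodology

Write $\alpha=(i,j,t)$ for a cell and $N=p_1p_2T$. Put $l_\alpha(\pi)=\log\phi_\alpha(x_\alpha\mid\pi)$ and $\mathcal L(\pi)=\sum_\alpha l_\alpha(\pi_\alpha)$. Let $R$ and $C$ have rows $r_i'$ and $c_j'$. Let $\Theta(l_1,l_2)$ be the set of arrays (1) with $l_1\times l_2$ factors such that
$$R'R=p_1I,\qquad C'C=p_2I,\qquad \|r_i\|,\|c_j\|,\|F_t\|\le\mathcal D,$$
where $\mathcal D$ is a sufficiently large constant. The criterion of KZ is
$$\hat k=\mathop{\rm argmin}_{1\le l_1,l_2\le\bar k}\Big\{-\frac1N\max_{\pi\in\Theta(l_1,l_2)}\mathcal L(\pi)+(l_1+l_2)g\Big\}. \tag{2}$$
Here $k=(k_1,k_2)$ is the true pair and $\bar k>\max(k_1,k_2)$ is fixed.

All limits are taken as $d_1\to\infty$, and "w.p.a.1" means with probability approaching one. We write $a\ll b$ for $a=o(b)$. In bounds, $C$ denotes a constant that does not depend on the dimensions. For a three-way array $y$, define
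$$\|y\|_{\rm op}=\max_{\|u\|=\|v\|=\|w\|=1}\langle y,u\otimes v\otimes w\rangle,\qquad
\|y\|_\square=\frac1N\max_{u,v,w\text{ sign vectors}}\langle y,u\otimes v\otimes w\rangle .$$
For a set $S$ of cells, $y^S=\prod_{\alpha\in S}y_\alpha$. An array is *$m$-wise independent* if any $m$ of its entries are independent. A sign array $\sigma$ consists of $m$-wise independent fair signs exactly when $E\sigma^S=0$ for $1\le|S|\le m$.

### 2.2 Set Up Assumptions

Let $\pi^0$ be the true, nonrandom array, and let $e_\alpha=\partial_\pi l_\alpha(\pi^0_\alpha)$ be the scores.

**Assumption 1.** For positive constants $M,b_L,b_U$:

1. $\pi^0\in\Theta(k_1,k_2)$, with $\|r_i^0\|,\|c_j^0\|,\|F_t^0\|\le M$.
2. $b_L\le-\partial^2_\pi l_\alpha(\pi)\le b_U$ for $|\pi|\le\mathcal D^3$.
3. $Ee_\alpha=0$, $Ee_\alpha^2\ge b_L$ and $Ee_\alpha^4\le M$.

Assumption 1 concerns only the marginal laws. It covers the linear, Poisson, probit, logit and Tobit examples of KZ, in any mixture. The *strength* $s(\pi^0)$ is the smaller of the least eigenvalues of $T^{-1}\sum_tF_t^0F_t^{0\prime}$ and $T^{-1}\sum_tF_t^{0\prime}F_t^0$. The factors are *strong* if $s(\pi^0)$ is bounded away from zero, as in KZ.

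**Assumption 2.** For a constant $K$, with $e$ regarded as a vector:

1. $\sum_\beta|Ee_\alpha e_\beta|\le K$ for every $\alpha$.
2. ${\rm Var}(e'Ae)\le K\|A\|_F^2$ for every nonrandom $N\times N$ matrix $A$.

The first part is Assumption 3-2 of KZ. The second implies the usual bounds on sums of products of scores, such as ${\rm Var}(\sum_{i,j}e_{ijt}e_{ijs})\le Kp_1p_2$. Under Assumption 1, every 4-wise independent array satisfies Assumption 2.

Assumption 3-3 of KZ has one more summation index than the usual bounds, and as printed it excludes i.i.d. errors. The example in Corollary 1 satisfies both the printed version and the usual one.

## 3 Asymptotic Theory

### 3.1 Likelihood Gains

Three propositions reduce the problem to norms of the noise. Recall that
$$\gamma=\min\{d_2^{-1}+(d_1d_3)^{-1/2},\ (d_1d_2)^{-1}+d_3^{-1/2}\}.$$

**Proposition 1.** (Sufficient Penalty). *Under Assumption 1, if $\|e\|_{\rm op}^2/N=o_p(g)$ and $g\ll s(\pi^0)$, then $P(\hat k=k)\to1$. If Assumption 2 also holds, then $E\|e\|_{\rm op}^2\le CN\gamma$.*

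For independent, uniformly sub-Gaussian scores, $\|e\|_{\rm op}^2=O_p(d_3)$ (Tomioka and Suzuki, 2014). Since $d_3/N=L^{-2}$, the condition of KZ is valid in that case. Under dependence, the order $L^{-2}$ remains valid for the correctly specified fit.

**Proposition 2.** (Gain at the True Order). *Under Assumptions 1 and 2 with strong factors, $\max_{\Theta(k_1,k_2)}\mathcal L-\mathcal L(\pi^0)=O_p(NL^{-2})$.*

An overspecified fit can gain much more.

**Proposition 3.** (Spurious Factor). *Let Assumption 1 hold with strong factors, and let $m\ge4$ and $L^{-2}\ll\epsilon^2\ll1$. Suppose an array $\sigma$ of $m$-wise independent fair signs has $\|\sigma\|_\square\ge\epsilon$ w.p.a.1. Then there is an $m$-wise independent data array with marginal laws (1) for which $P(\hat k=k)\to0$ whenever $g\ll\epsilon^2$.*

### 3.2 The Critical Penalty

Put $\gamma_1=(d_1d_3)^{-1/2}$ and $\gamma_2=\min\{d_2^{-1},d_3^{-1/2}\}$. Then
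$$\gamma\le\gamma_2+\max\{\gamma_1,L^{-2}\}\le2\max\{\gamma_1,\gamma_2,L^{-2}\}. \tag{3}$$

**Proposition 4.** (Four-wise Independent Signs). *If $N^{-1}\ll\epsilon^2\ll\max\{\gamma_1,\gamma_2\}$, there is an array $\sigma$ of 4-wise independent fair signs with $\|\sigma\|_\square\ge\epsilon/3$ w.p.a.1.*

**Theorem 1.** (Critical Penalty). *Let Assumption 1 hold with strong factors.*

*(a) Under Assumption 2, $P(\hat k=k)\to1$ whenever $\gamma\ll g\ll1$.*

*(b) Suppose $d_3\ll L^4$ and $g\ll\gamma$. For the given $\pi^0$ and densities, there is a 4-wise independent data array with marginal laws (1) for which $P(\hat k=k)\to0$.*

The critical order has four regimes, and only the last agrees with $L^{-2}$.

| Shape | Order of $\gamma$ |
|---|---|
| $d_3\le d_2^2/d_1$ | $(d_1d_3)^{-1/2}$ |
| $d_2^2/d_1\le d_3\le d_2^2$ | $d_2^{-1}$ |
| $d_2^2\le d_3\le d_1^2d_2^2$ | $d_3^{-1/2}$ |
| $d_3\ge d_1^2d_2^2$ | $(d_1d_2)^{-1}$ |

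**Corollary 1.** *Let $p_1=p_2=T=p$ be even and let $g\ll1/p$. There are models with $k=(1,1)$ and marginally standard normal errors for which $P(\hat k=k)\to0$. They satisfy Assumptions 1–4 and 6 of KZ as printed, as well as Assumption 2 above.*

The penalty used by KZ is of order $p^{-2}\log p$ here, so the corollary applies to it.

### 3.3 A Lower Bound for Every Estimator

A larger penalty discards weaker factors. This loss cannot be avoided. Let $\mathcal P(s)$ be the set of data laws with logit marginals, $1\le k_1,k_2\le3$ and $s(\pi^0)\ge s$ that satisfy Assumptions 1 and 2. The constants $M$ and $K$ are fixed and sufficiently large, and $b_L,b_U$ are those of the logit likelihood.

**Theorem 2.** (Minimax Boundary). *The following hold for every shape with $d_1\to\infty$.*

*(a) If $\gamma\ll g\ll s$, criterion (2) with $\bar k=4$ satisfies $\sup_{\mathcal P(s)}P(\hat k\ne k)\to0$.*

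*(b) If $s\ll\gamma$, every estimator $\tilde k$ satisfies $\liminf\sup_{\mathcal P(s)}P(\tilde k\ne k)\ge1/2$.*

For equal dimensions the boundary is $1/p$. If the entries are known to be independent, Proposition 1 shows that any strength of larger order than $1/p^2$ suffices.

### 3.4 Independence of Higher Order

One might hope to recover the order $L^{-2}$ by controlling more moments. In this subsection, $p_1=p_2=T=p$ and $m$ is a fixed positive multiple of four.

**Proposition 5.** ($m$-wise Independent Signs). *There are an array $\sigma$ of $m$-wise independent fair signs and a sequence $\epsilon\to0$ with $\epsilon^2\gg p^{-3/2+1/(5m)}$ such that $\|\sigma\|_\square\ge\epsilon$ w.p.a.1.*

**Theorem 3.** (Higher Orders). *Let Assumption 1 hold with strong factors.*

*(a) If the data are $m$-wise independent and $E|e_\alpha|^m\le C$, then $P(\hat k=k)\to1$ whenever $p^{-3/2+4/m}\ll g\ll1$.*

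*(b) There is an $m$-wise independent data array with marginal laws (1) for which $P(\hat k=k)\to0$ whenever $g\le p^{-3/2+1/(5m)}$.*

Consider any assumption that involves only the joint laws of at most $m$ entries at a time. If it holds for independent data with marginals (1), it also holds for the array in part (b). No such assumption can therefore justify a penalty as small as $p^{-3/2}$.

## 4 Conclusion

Under fourth-moment weak dependence, factor selection in the GMFM is governed by $\gamma$. In the logit model this order is optimal among all estimators. For equal dimensions, higher fixed orders of independence move the exponent toward $3/2$ at speed $1/m$ without reaching it.

The constants $1/5$ and $4$ in Theorem 3 do not match, and we leave the exact exponent for $m\ge8$ open. Our examples are worst cases. A smaller penalty remains justified when a structural assumption, such as full independence with sub-Gaussian scores, controls $\|e\|_{\rm op}$ directly.

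## Supplementary Material

### A. Proofs of Propositions 1–3

For $\pi\in\Theta(l_1,l_2)$ and $\Delta=\pi-\pi^0$, Taylor's formula gives
$$\langle e,\Delta\rangle-\tfrac12b_U\|\Delta\|_F^2\le\mathcal L(\pi)-\mathcal L(\pi^0)\le\langle e,\Delta\rangle-\tfrac12b_L\|\Delta\|_F^2. \tag{A.1}$$
Suppose the columns of the matrices $D_1,\dots,D_T$ lie in one subspace of dimension at most $2\bar k$, and likewise the rows. Write $D=\sum_{a,b}u_a\otimes v_b\otimes w_{ab}$ in orthonormal bases of these subspaces. The Cauchy–Schwarz inequality gives
$$|\langle e,D\rangle|\le2\bar k\,\|e\|_{\rm op}\|D\|_F. \tag{A.2}$$

**Proof of Proposition 1.** By (A.1) and (A.2),
$$\mathcal L(\pi)-\mathcal L(\pi^0)\le C\|e\|_{\rm op}^2-b_L\|\Delta\|_F^2/4 .$$
A pair $l\ne k$ with $l_1\ge k_1$ and $l_2\ge k_2$ thus gains at most $o_p(g)$ in (2) and pays at least $g$. If $l_1<k_1$ or $l_2<k_2$, the Eckart–Young theorem applied to the corresponding unfolding gives $\|\Delta\|_F^2\ge Ns(\pi^0)$. Such a pair loses at least $b_Ls(\pi^0)/4-o_p(g)$ and saves at most $2\bar kg$. This proves consistency.

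Let $U$ be an $a\times b$ unfolding of $e$, so that $\|e\|_{\rm op}\le\|U\|$. Assumption 2 gives $\|E\,UU'\|\le Kb$ and $E\|UU'-E\,UU'\|_F^2\le Ka^2b$. Hence $E\|U\|^2/N\le K/a+\sqrt{K/b}$. Take $(a,b)=(d_2,d_1d_3)$ and $(a,b)=(d_1d_2,d_3)$. ∎

**Proof of Proposition 2.** Let $P,Q$ project onto the true row and column loading spaces. Let $P+A$ and $Q+B$ project onto those of $\pi\in\Theta(k_1,k_2)$. Since $(I-P-A)\pi_t=0$ and the projections have equal ranks,
$$\|\Delta\|_F^2\ge\sum_t\|(I-P-A)\pi_t^0\|_F^2\ge Ns(\pi^0)\,{\rm tr}\{(I-P-A)P\}=\tfrac12Ns(\pi^0)\|A\|_F^2 .$$
The same holds for $B$. Expanding $\pi_t=(P+A)(\pi_t^0+\Delta_t)(Q+B)$ gives
$$\Delta_t=\{A\pi_t^0+\pi_t^0B+P\Delta_tQ\}+\{A\pi_t^0B+A\Delta_t(Q+B)+P\Delta_tB\}.$$
The array in the second braces is covered by (A.2). Its Frobenius norm is at most $C\|\Delta\|_F^2/\sqrt N$, which is at most $C\|\Delta\|_F$ because $\Delta$ has bounded entries.

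The array in the first braces therefore has norm at most $C\|\Delta\|_F$. It lies in a nonrandom subspace of dimension at most $p_1k_1+p_2k_2+Tk_1k_2$. If $\Pi$ projects onto this subspace, then $E\|\Pi e\|_F^2\le Cd_3$ and
$$\langle e,\Delta\rangle\le C\|\Pi e\|_F\|\Delta\|_F+CN^{-1/2}\|e\|_{\rm op}\|\Delta\|_F^2 .$$
Proposition 1 gives $N^{-1/2}\|e\|_{\rm op}=o_p(1)$. By (A.1), the maximal gain is at most $C\|\Pi e\|_F^2=O_p(d_3)$ w.p.a.1. ∎

**Proof of Proposition 3.** Let $\zeta=u\otimes v\otimes w$ attain $\|\sigma\|_\square$. Multiply $\sigma$ and $\zeta$ entrywise by the same independent, uniformly random rank-one sign array. This preserves $m$-wise independence and $\langle\sigma,\zeta\rangle$, and it makes $u,v,w$ uniform.

Hölder's inequality gives $E|e_\alpha|\ge b_L^{3/2}M^{-1/2}=:2\kappa$. Regard
$$h_\alpha=\kappa\,({\rm sgn}\,e_\alpha-E\,{\rm sgn}\,e_\alpha)/E|e_\alpha|$$
as a function of $x_\alpha$. It has mean zero and $|h_\alpha|\le1$. Given $(\sigma,\zeta)$, draw the $x_\alpha$ independently with densities $\phi_\alpha(\cdot\mid\pi_\alpha^0)(1+\sigma_\alpha h_\alpha)$. Averaging over $\sigma$ shows that any $m$ entries are independent with laws (1).

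Conditionally, $e_\alpha$ has mean $\kappa\sigma_\alpha$ and bounded variance. So w.p.a.1,
$$\langle e,\zeta\rangle=\kappa\langle\sigma,\zeta\rangle+O_p(\sqrt N)\ge\kappa\epsilon N/2 .$$
Put $\pi^+=\pi^0+\kappa\epsilon\zeta/(2b_U)$. Its loading matrices $[R^0,u]$ and $[C^0,v]$ have normalized Gram matrices tending to the identity in probability. After renormalization, $\pi^+\in\Theta(k_1+1,k_2+1)$ w.p.a.1.

By (A.1), $\mathcal L(\pi^+)-\mathcal L(\pi^0)\ge\kappa^2\epsilon^2N/(8b_U)$. By Proposition 2, the criterion at $(k_1+1,k_2+1)$ minus its value at $k$ is at most
$$-\kappa^2\epsilon^2/(8b_U)+O_p(L^{-2})+2g,$$
which is negative w.p.a.1. ∎

### B. Proofs of Proposition 4, Theorem 1 and Corollary 1

Number the axes so that axis $a$ has length $d_a$. An *$a$-fibre* is a line parallel to axis $a$. A *slice* is the set of cells with a given third coordinate.

An *$a$-box* is the set of four cells of a $2\times2$ submatrix of the $d_a\times(N/d_a)$ unfolding. A set that is both an $a$-box and a $b$-box is a rectangle parallel to axes $a$ and $b$, called an *$ab$-rectangle*. No set has all three types. Boxes of only one type are *proper*.

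We use four random sign patterns.

*Balanced vector.* Match $d$ positions in pairs uniformly at random, leaving one out if $d$ is odd. Independently give each pair opposite fair signs, and give any remaining position a fair sign. Products of odd order have mean zero. Products of two entries have mean $-b_d$, where $b_d\in\{1/d,1/(d-1)\}$. Products of four have mean $O(d^{-2})$.

*Hadamard pattern.* For a $q\times n$ matrix with $2\le q\le n$, let $h$ be the largest power of two not exceeding $n$. Fill a $\min(q,h)\times h$ block with distinct rows of a Hadamard matrix, and the other cells with independent fair signs. Randomly permute the rows and columns, and multiply each by an independent fair sign.

Among products of one to four distinct entries, only those over $2\times2$ submatrices have nonzero mean. By orthogonality their average inside the block is $-1/(h-1)$, and a given submatrix falls inside the block with probability at least $1/16$. Their mean is therefore $-\beta$ with $\beta\asymp1/n$. For $q>n$, transpose the construction.

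*Rectangle pattern.* Let $\{a,b,c\}=\{1,2,3\}$. Give the cell $(i_1,i_2,i_3)$ the value $\xi_{i_ai_c}\xi^*_{i_bi_c}$, where all factors are independent fair signs. Among sets of one to four cells, the product has mean one on $ab$-rectangles and zero otherwise.

*Signal.* From six independent uniform sign vectors, form
$$z=\tfrac12(u^1\otimes v^0\otimes w^0+u^0\otimes v^1\otimes w^0+u^0\otimes v^0\otimes w^1-u^1\otimes v^1\otimes w^1). \tag{B.1}$$
This is the combination used in Mermin's (1990) inequality. At each cell the four terms have product $-1$, so $z$ is a sign array.

**Lemma B.1.** *For $1\le|S|\le4$, $Ez^S=1/2$ if $S$ is a box, and $Ez^S=0$ otherwise.*

*Proof.* Put $\xi^{(1)}=(u^0+{\rm i}u^1)/(1+{\rm i})$, and define $\xi^{(2)},\xi^{(3)}$ likewise. Their coordinates are independent uniform fourth roots of unity. With $\omega=\xi^{(1)}\otimes\xi^{(2)}\otimes\xi^{(3)}$,
$$z=\tfrac{1+{\rm i}}2\,\omega+\tfrac{1-{\rm i}}2\,\bar\omega .$$
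A nonzero mean requires every coordinate value to occur an even number of times in $S$. Thus $|S|=4$, and each axis is either constant on $S$ or splits it into two pairs. At least two different splittings occur, because the cells are distinct.

Expand $z^S$. A term survives exactly when every pair of every splitting receives one $\omega$ and one $\bar\omega$. This is impossible with three different splittings. Exactly two splittings occur precisely when $S$ is a box. In that case two terms survive, each equal to $1/4$. ∎

Write $z\circ y$ for the entrywise product.

**Lemma B.2.** *Let the sign array $y$ be independent of $z$. Suppose $Ey^S=\rho_a$ on proper $a$-boxes and $Ey^S=\rho_{ab}$ on $ab$-rectangles, where*
$$0\le\rho_a\ll1/\max(d_a,N/d_a),\qquad0\le\rho_{ab}\le\rho_a+\rho_b .$$
*Then $z\circ y$ is within total variation distance $o(1)$ of an array of 4-wise independent fair signs.*

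*Proof.* Let $\beta_a$ belong to the Hadamard pattern on the $a$th unfolding. Form a mixture with the following unnormalized weights:

- weight $1$ for $z\circ y$;
- weight $\rho_a/(2\beta_a)$ for the $a$th Hadamard pattern;
- weight $(\rho_a+\rho_b-\rho_{ab})/2$ for the $ab$-rectangle pattern.

By Lemma B.1, the means cancel on every box. Every component has mean zero on all other sets of one to four cells. The added weights tend to zero. ∎

**Proof of Proposition 4.** Use Construction I if $\gamma_1\ge\gamma_2$, and Construction II otherwise.

*Construction I, for $\epsilon^2\ll\gamma_1$.* Draw the 1-fibres of $y$ independently. Each comes from a mixture of i.i.d. signs of mean $\epsilon$ and the balanced vector, with weights $1$ and $\epsilon^2/b_{d_1}$. The second weight is at most $\epsilon^2d_1\to0$. Each entry has mean $\mu\sim\epsilon$, and the product of two entries in one fibre has mean zero.

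A 1-box consists of two such pairs in different fibres. Every other box meets four different fibres. Hence
$$\rho_1=\rho_{12}=\rho_{13}=0,\qquad\rho_2=\rho_3=\rho_{23}=\mu^4\ll1/(d_1d_3),$$
and Lemma B.2 applies. Also ${\rm Var}(\sum y_\alpha)\le N$.

*Construction II, for $\epsilon^2\ll\gamma_2$.* Draw the slices of $y$ independently from the following mixture, where $\beta\asymp1/d_2$.

| Slice type | Unnormalized weight |
|---|---|
| i.i.d. signs of mean $\epsilon$ | $1$ |
| independent balanced 1-fibres | $\epsilon^2/b_{d_1}$ |
| independent balanced 2-fibres | $\epsilon^2/b_{d_2}$ |
| $d_1\times d_2$ Hadamard pattern | $(\epsilon^4+\epsilon^2b_{d_1}+\epsilon^2b_{d_2})/\beta$ |

The last three weights are $O(\epsilon^2d_2)=o(1)$. Within a slice, products over pairs in a common fibre have mean zero, as do products over rectangles. Products over other pairs have a common mean $\nu\in[0,\epsilon^2]$.

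So all six coefficients in Lemma B.2 vanish, except
$$\rho_3=\nu^2\ll\min(d_2^{-2},d_3^{-1})\le1/\max(d_3,d_1d_2).$$
The lemma applies again. Here ${\rm Var}(\sum y_\alpha)\le N+\epsilon^2N^2/d_3$.

In both constructions, $\langle z\circ y,z\rangle=\sum y_\alpha=\epsilon N(1+o_p(1))$. By (B.1), this is at most $2N\|z\circ y\|_\square$. Hence $\|z\circ y\|_\square\ge\epsilon/3$ w.p.a.1, and the same holds for the array supplied by Lemma B.2. ∎

**Proof of Theorem 1.** Part (a) follows from Proposition 1. In part (b), $\gamma L^2\ge\min(d_1,L^2/\sqrt{d_3})\to\infty$. Choose $\epsilon$ with $g+L^{-2}\ll\epsilon^2\ll\gamma$. By (3), Proposition 4 applies, and Proposition 3 completes the proof. ∎

**Proof of Corollary 1.** Apply the proof of Theorem 1(b), with penalty $g$, to the Gaussian model with $\pi^0\equiv1$ and dimensions $p/2$. Call the resulting data $x^\circ$, and set
$$x_{ijt}=(-1)^{i+j+t}\,x^\circ_{\lceil i/2\rceil,\lceil j/2\rceil,\lceil t/2\rceil}.$$
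This is a GMFM with $r_i=(-1)^{i+1}$, $c_j=(-1)^{j+1}$ and $F_t=(-1)^t$. The hypotheses of KZ hold as follows.

- Their Assumptions 1 and 2 are immediate, and 3-1 holds with $\xi=15$.
- The sum in their Assumption 3-2 equals $8$.
- Every expression in their Assumption 3-3 vanishes identically, because the scores sum to zero along every fibre.
- Their Assumption 4 holds with $\zeta=4$, by 4-wise independence of $x^\circ$.
- The ratio in their Assumption 6 is of order $p^{9/15+1/4-1}\to0$.

The new scores are a linear image of the old ones under a map of norm $\sqrt8$, so our Assumption 2 holds as well. Apply the same map to the rank-one sign array in the proof of Proposition 3. Inner products and $N$ are both multiplied by eight, and the rest of that proof is unchanged.

The conclusion also holds when the fits maximize the augmented Lagrangian of KZ over their parameter box. Its added terms are nonpositive and vanish at normalized parameters, so the $(2,2)$ fit has likelihood at least $\mathcal L(\pi^+)$. The proof of Proposition 2 uses only the rank and boundedness of the $(1,1)$ fit. ∎

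### C. Proof of Theorem 2

Part (a) follows from the proof of Proposition 1, whose bounds are uniform over $\mathcal P(s)$. Part (b) uses the following lemma.

**Lemma C.1.** *Let a sign array $\sigma$ consist of independent blocks. Suppose each block either is a Hadamard pattern up to fixed signs, or has $n$ cells and satisfies $|E\sigma^S|\le Cn^{-|S|/2}$ for $|S|\in\{1,2,4\}$. Then $\sigma-E\sigma$ satisfies Assumption 2.*

*Proof.* Consider one block, with mean $\mu$. Then $\|\mu\|\le C$, and both $E\sigma\sigma'$ and the covariance matrix have bounded absolute row sums. For symmetric $A$,
$$(\sigma-\mu)'A(\sigma-\mu)=2\sum_{|S|=2}A_S\sigma^S-2\mu'A\sigma+\text{constant}.$$
The linear term has second moment at most $C\|A\mu\|^2\le C\|A\|_F^2$.

The matrix $(E\sigma^{S\triangle S^*})$, indexed by pairs of cells, also has bounded absolute row sums. For a Hadamard pattern with longer side $n$, a pair lies in at most $n$ rectangles, each of mean $O(1/n)$. For the other blocks, the row sum is at most $1+2n\cdot C/n+n^2\cdot C/n^2$. So the quadratic term has second moment at most $C\|A\|_F^2$.

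For the whole array, the centered contributions of different blocks and different unordered pairs of blocks are uncorrelated. Two blocks with covariance matrices $\Sigma_1,\Sigma_2$ contribute variance $4\,{\rm tr}(A_{12}\Sigma_2A_{12}'\Sigma_1)\le C\|A_{12}\|_F^2$. Summing proves the lemma. ∎

Choose $s\ll\epsilon^2\ll\gamma$. The subarray formed by the first $\lfloor p_1/2\rfloor$ rows has a value of $\gamma$ comparable to that of the whole array. On this subarray put $x=(1+z\circ y)/2$. Choose $y$ according to the largest term on the right of (3) for the subarray:

- for $\gamma_1$, use Construction I;
- for $\gamma_2$, use Construction II;
- for $L^{-2}$, use i.i.d. signs of mean $\epsilon$.

Fill the other rows with independent logit variables of index one. Call the resulting law $\mathbb Q$. Let $\pi^{\rm null}$ be zero on the subarray and one elsewhere.

*First representation: $k=(1,1)$.* In the first two cases, Lemma B.2 puts $\mathbb Q$ within $o(1)$ of a 4-wise independent law with index array $\pi^{\rm null}$. That law is in $\mathcal P(s)$.

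In the third case, multiplying the slices of $z\circ y$ by independent fair signs leaves its law unchanged. Do this and condition on $z$ only. The slices are then independent and centered, with $|E\sigma^S|\le\epsilon^{|S|}$ and $\epsilon^2d_1d_2\le1$. By Lemma C.1, $\mathbb Q$ is a mixture of members of $\mathcal P(s)$ with index array $\pi^{\rm null}$.

*Second representation: $k=(3,3)$.* In the original construction, condition on $z$. In Construction II, condition also on the slice types. Lemma C.1 applies, with blocks that are single cells, fibres or Hadamard slices.

The conditional mean of $z\circ y$ is $\mu\,\chi\circ z$ with $\mu\sim\epsilon$. Here $\chi$ indicates the slices of the first type in Construction II, and $\chi\equiv1$ otherwise. The conditional index array is therefore
$$\pi=\pi^{\rm null}+b\,\chi\circ z,\qquad b=\log\frac{1+\mu}{1-\mu}\asymp\epsilon,$$
where the second term is extended by zero.

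By (B.1), $\pi$ is a $3\times3\times3$ core multiplied along each axis by a matrix with three bounded columns. Each unfolding of the core has orthogonal rows, of squared norms $1,b^2/2,b^2/2$. The fraction of slices with $\chi=1$ tends to one. By the law of large numbers, the Gram matrix of each axis, divided by the axis length, tends to a diagonal matrix with entries $1/2$ or $1$.

So w.p.a.1 the array $\pi$ has $k=(3,3)$, bounded normalized parameters and strength of order $\epsilon^2\gg s$. The conditional law then belongs to $\mathcal P(s)$.

Let $\delta$ be the maximal error probability of $\tilde k$ over $\mathcal P(s)$. The two representations give $\mathbb Q\{\tilde k=(1,1)\}\ge1-\delta-o(1)$ and $\mathbb Q\{\tilde k=(3,3)\}\ge1-\delta-o(1)$. Hence $\delta\ge1/2-o(1)$. ∎

### D. Proofs of Proposition 5 and Theorem 3

We use two published results.

**(F1)** (O'Donnell and Zhao, 2018, Theorem 1.1.) Any random sign array $\sigma$ is within total variation distance
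$$\exp(m)\Big\{\sum_{1\le|S|\le m}(E\sigma^S)^2\Big\}^{1/2}$$
of an array of $m$-wise independent fair signs.

**(F2)** (Bandeira et al., 2025, Theorem 2.4.) Let $G_1,\dots,G_q$ be independent standard Gaussian vectors, and let $A_{\alpha_1\dots\alpha_q}$ be nonrandom matrices. If all dimensions are at most $D\ge2$, then
$$E\Big\|\sum G_{1,\alpha_1}\cdots G_{q,\alpha_q}A_{\alpha_1\dots\alpha_q}\Big\|\le C_q(\log D)^{q/2}\max\|\mathcal A\|.$$
The maximum is over the matrices $\mathcal A$ obtained by adjoining each $\alpha_j$ to either the row index or the column index of $A$.

Let $G,G^*$ be independent standard Gaussian arrays in $V=\mathbb R^{p\times p\times p}$. The Wick power of $G$ is $G^{\diamond q}=E[(G+{\rm i}G^*)^{\otimes q}\mid G]$. We use three standard properties (see Janson, 1997).

1. Contracting a nonrandom tensor $b$ with $G^{\diamond q}$ gives a tensor of mean squared Frobenius norm at most $q!\,\|b\|_F^2$.
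2. A product of two Wick polynomials is a sum of Wick polynomials, whose coefficients are the contractions of the two coefficient tensors.
3. If $G=q^{-1/2}\sum_jG_j$, then $G^{\diamond q}=q^{q/2}E[G_1\otimes\dots\otimes G_q\mid G]$. By Jensen's inequality, (F2) thus also bounds matrices that are linear in $G^{\diamond q}$.

**Proof of Proposition 5.**

*Step 1: invariants.* We index invariant polynomials by graphs, as in Kunisky et al. (2024). A *coloured graph* $\Gamma$ on $n$ vertices is a triple of perfect matchings, one for each axis. Let $a_\Gamma\in V^{\otimes n}$ be the tensor product, over its $3n/2$ edges, of $p^{-1/2}I_p$. Then $\|a_\Gamma\|_F=1$. Put
$$I_\Gamma(x)=\langle a_\Gamma,x^{\otimes n}\rangle,\qquad H_\Gamma(x)=E\,I_\Gamma(x+{\rm i}G^*).$$

By the first fundamental theorem for the orthogonal group (Weyl, 1939), the homogeneous $O(p)^3$-invariant polynomials of degree $n$ are spanned by the $I_\Gamma$ on $n$ vertices. Also, $I_\Gamma$ is the product of the invariants of the components of $\Gamma$.

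Let $H$ list the $H_\Gamma$ over the isomorphism classes of connected coloured graphs with at most $m$ vertices. Its length depends only on $m$. Since $H_\Gamma-I_\Gamma$ is invariant and of lower degree, induction on the degree gives
$$H(x)=H(x^*)\ \Longrightarrow\ \text{all invariant polynomials of degree at most }m\text{ agree at }x,x^*. \tag{D.1}$$

*Step 2: derivatives near a planted factor.* Fix a rank-one array $z_0$ of unit norm, and put
$$\theta=p^{1/(9m)},\qquad\lambda=\theta p^{3/4},\qquad x_0=G+\lambda z_0 .$$
Each derivative $\nabla^jH_\Gamma(x_0)$ is a sum of boundedly many terms. In each term, $j$ vertices are left open, a set $Z$ of other vertices is contracted with $\lambda z_0$, and the rest are contracted with a Wick power of $G$.

Suppose $b$ edges have exactly one end in $Z$. Then $(3|Z|-b)/2$ edges lie inside $Z$. Contraction at $Z$ therefore produces the scalar
$$\lambda^{|Z|}p^{-(3|Z|-b)/4}p^{-b/2}=\theta^{|Z|}p^{-b/4}, \tag{D.2}$$
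times a tensor product of $b$ unit vectors and one factor $p^{-1/2}I_p$ for each edge disjoint from $Z$.

The terms with $Z$ empty give the derivatives at $G$. If $Z$ is nonempty and a vertex is open, connectedness gives $b\ge1$. Property 1 now yields
$$\|H(x_0)-H(G)\|=O_p(p^{1/9}),\qquad\|\nabla H(x_0)-\nabla H(G)\|=O_p(p^{1/9-1/4}). \tag{D.3}$$

Next expand $\langle\nabla H_\Gamma(G),\nabla H_{\Gamma^*}(G)\rangle$ by property 2. Each term contracts $a_\Gamma$ with $a_{\Gamma^*}$ along at least one pair of vertices. Flattening $a_\Gamma$ across a vertex cut of $c$ edges gives a matrix of norm $p^{-c/2}$. So a contraction that leaves a vertex of either graph unused has Frobenius norm at most $p^{-1/2}$. A complete contraction equals one if the pairing of vertices is an isomorphism, and is at most $1/p$ otherwise.

The Gram matrix of the gradients at $G$ thus tends in probability to a diagonal matrix with entries at least two. By (D.3), w.p.a.1 the Jacobian $\nabla H(x_0)$ has a right inverse $J$ with $\|J\|\le1$.

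Finally, let $j\ge2$. We bound these derivatives by graph-matrix norms; Hsieh et al. (2026) use such bounds to study Gaussian subgraph counts. Among the open vertices of a term, $\lfloor j/2\rfloor$ disjoint pairs can be joined by edge-disjoint paths. To see this, choose pairs of least total distance in a spanning tree. If two paths shared an edge, re-pairing their ends would shorten the total.

View the term as a matrix, with the two ends of each path on opposite sides. Assign the Gaussian vertices to the sides in any way, and let $c$ be the number of edges between the sides. By (D.2), the resulting flattening has norm $\theta^{|Z|}p^{-b/4-c/2}$.

Each path contains either an edge between the sides or two edges with exactly one end in $Z$. Hence $b/4+c/2\ge\lfloor j/2\rfloor/2\ge(j-1)/4$. By (F2) and Markov's inequality, w.p.a.1,
$$\|\nabla^jH(x_0)[h,\dots,h]\|\le(\log p)^m\,p^{1/9-(j-1)/4}\,\|h\|_F^j\qquad(h\in V,\ 2\le j\le m). \tag{D.4}$$

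*Step 3: restoring the invariants.* On the ball $\|y\|\le p^{1/8}$, consider
$$\Phi(y)=y+H(G)-H(x_0+Jy).$$
The linear term in its Taylor expansion cancels. By (D.3) and (D.4), uniformly on the ball,
$$\|\Phi(y)\|\le O_p(p^{1/9})+C(\log p)^mp^{1/9}=o_p(p^{1/8}).$$
So w.p.a.1 the continuous map $\Phi$ sends the ball into itself, and Brouwer's theorem gives a fixed point.

If fixed points exist, take the lexicographically smallest one, $y$, and put $X=x_0+Jy$. Otherwise put $X=G$. Then $H(X)=H(G)$ and $\|X-G\|_F\le2p$ always, and
$$\|X-G-\lambda z_0\|_F\le p^{1/8}\quad\text{w.p.a.1}. \tag{D.5}$$
We also put $X=G$ on the event that $J$ does not exist.

Rotate the three axes by independent Haar orthogonal matrices, and denote the images of $X,G,z_0$ by tildes. Averaging a polynomial over these rotations makes it invariant. By (D.1), all mixed moments of $\tilde X$ up to order $m$ equal those of $G$.

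*Step 4: passing to signs.* Each entry of $\tilde X$ is $\langle X,u\otimes v\otimes w\rangle$ for independent uniform unit vectors. Write these as normalized Gaussian vectors. Gaussian hypercontractivity then gives, for every fixed $q\ge2$,
$$E|\tilde X_\alpha|^q\le C_qE(\|X\|_F/p^{3/2})^q\le C_q .$$
Put $B=p^{1/(100m)}$. The event $\mathcal E=\{\max_\alpha|\tilde X_\alpha|\le B\}$ fails with probability smaller than any power of $1/p$.

Draw conditionally independent signs $\sigma_\alpha$ with means $\tilde X_\alpha1_{\mathcal E}/B$. For $1\le|S|\le m$ we have $E\tilde X^S=0$, so
$$E\sigma^S=-B^{-|S|}E(\tilde X^S1_{\mathcal E^c}).$$
This is smaller than any power of $1/p$, uniformly in $S$. By (F1), $\sigma$ is within $o(1)$ of an array of $m$-wise independent fair signs. It therefore suffices to bound $\|\sigma\|_\square$.

Let $\zeta={\rm sgn}(\tilde z_0)$, a rank-one sign array. A uniform unit vector has $\ell_1$ norm at least $0.75\sqrt p$ w.p.a.1. Hence $\langle\tilde z_0,\zeta\rangle\ge0.4\sqrt N$ w.p.a.1. Also, $\langle\tilde G,\zeta\rangle$ is centered normal with variance $N$. By (D.5), w.p.a.1,
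$$\langle\sigma,\zeta\rangle\ge B^{-1}(0.4\lambda-p^{1/8})\sqrt N-O_p(\sqrt N)\ge\lambda\sqrt N/(3B).$$
Take $\epsilon=\lambda/(3B\sqrt N)$. Then $9\epsilon^2=p^{-3/2+(2/9-1/50)/m}$, and $2/9-1/50>1/5$. ∎

**Proof of Theorem 3.** Part (b) follows from Propositions 3 and 5.

For part (a), by Proposition 1 it suffices to show that $E\|e\|_{\rm op}^2\le Cp^{3/2+4/m}$. We use the matrix of Hopkins et al. (2015) and Barak and Moitra (2016), with a trace calculation of order $m$. Subtracting an independent copy and applying Jensen's inequality, we may assume that the scores have symmetric marginal laws.

Define the $p^2\times p^2$ matrix
$$W_{(i_1,i_2),(j_1,j_2)}=1\{(i_1,j_1)\ne(i_2,j_2)\}\sum_te_{i_1j_1t}e_{i_2j_2t}.$$
Expanding $\sum_t(\sum_{i,j}e_{ijt}u_iv_j)^2$ gives
$$\|e\|_{\rm op}^2\le\|W\|+\max_{i,j}\sum_te_{ijt}^2 .$$
Each of the $p^2$ sums in the last term has mean and variance $O(p)$. Their maximum therefore has mean $O(p^{3/2})$.

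The terms of ${\rm tr}(WW')^{m/4}$ are products of $m$ scores. Three perfect matchings $\tau_1,\tau_2,\tau_3$ of the $m$ positions record which scores share a row, column and time index. Let $c(\cdot,\cdot)$ count the components in the union of two matchings. Then $c(\tau_1,\tau_2)=2$.

A term has bounded mean, and this mean is zero unless some perfect matching $\tau$ pairs equal cells. For a given $\tau$, there are at most $p^{c(\tau,\tau_1)+c(\tau,\tau_2)+c(\tau,\tau_3)}$ terms. The indicator in $W$ prevents $\tau$ and $\tau_3$ from sharing a pair, so $c(\tau,\tau_3)\le m/4$.

The functions on the positions that are constant on the pairs of $\tau$ form a space of dimension $m/2$. Those also constant on the pairs of $\tau_a$ form a subspace of dimension $c(\tau,\tau_a)$. For $a=1,2$, these subspaces meet in dimension at most $c(\tau_1,\tau_2)=2$. Hence $c(\tau,\tau_1)+c(\tau,\tau_2)\le m/2+2$.

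It follows that $E\,{\rm tr}(WW')^{m/4}\le Cp^{3m/4+2}$, and so $E\|W\|\le Cp^{3/2+4/m}$. ∎
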